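# The Communication Complexity of Parallel Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

| Sampler and accuracy | Redundancy profile | Every codec needs | The optimal protocol needs |
|---|---|---|---|
| stochastic, total variation $\varepsilon$ | path length $S$ | $LS/\varepsilon$ | $(LS)^{2/3}$ |
| stochastic, total variation $\varepsilon$ | diffusive, variance $V$ | $L^2V/\varepsilon^2$ | $L\sqrt V$ |
| deterministic, error $\eta$ | path length $S$ | $LS/\eta$ | $(LS/\eta)^{2/3}$ |
| deterministic, error $\eta$ | diffusive, variance $V$ | $L^2V/\eta^2$ | $L\sqrt V/\eta$ |

**Table 1.** Worst-case bits per activation coordinate for a **whole generation**, up to logarithms and conditioning constants. $L$ is the sensitivity of the sampler to transmission errors. Each entry is capped at the number of steps.

## Abstract

Parallel diffusion inference exchanges large activations at every denoising step. Existing systems exploit the similarity of successive activations by caching them or compressing their residuals. We determine how much communication this similarity can save. Suppose that a forward pass exchanges $m$ numbers, that the activations move by $\alpha$ at most $R(\alpha)$ times in expectation, and that the sampler has sensitivity $L$. For **every** profile $R$, reproducing a stochastic sampler to total variation $\varepsilon$ costs

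$$m\cdot\sup_{\alpha\gtrsim\varepsilon/L}\min\{R(\alpha),\,L\alpha\sqrt{R(\alpha)}\}$$

bits in the worst case, up to logarithms, a conditioning factor and a few control bits per device and step. The lower bound holds for all interactive protocols. The upper bound is attained by **Residual Auditing**, which drafts with stale activations and corrects the law of the draft by rare random tests. It requires no contraction, independence of errors or accuracy of the learned score. For the profiles in Table 1, every activation codec, including residual compression with error feedback, needs traffic polynomial in $1/\varepsilon$, while auditing needs only polylogarithmic traffic. We also determine the optimal traffic for deterministic samplers.

## 1 Introduction

Large diffusion models are served on several accelerators, which exchange activations at every layer of every step. Luo et al. [1] measure about 60 GB of traffic per image and GPU for FLUX.1 under patch parallelism.

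The main resource for reducing this cost is **Temporal Redundancy**. DistriFusion [2] and PipeFusion [3] compute with activations from an earlier step. CompactFusion [1] sends compressed residuals with error feedback, and CoCoDiff [4] sends only the tokens that have changed most. Three issues remain. **(1)** The guarantee in [1] assumes contractive dynamics and uncorrelated errors, and it controls one layer rather than the generated distribution. **(2)** To our knowledge, no lower bound says how much traffic a given amount of redundancy requires. **(3)** All these methods are **codecs**: they reconstruct the activations and pass them to an unchanged sampler. The cost of that restriction is unknown.

We therefore ask: **given the redundancy of the activations, how many bits must the devices exchange?** A codec must keep the reconstruction accurate throughout the run. We show that a coarse reconstruction suffices, provided that accurate ones are computed on a few random windows and used to accept or reject the trajectory.

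- **One formula gives the optimal traffic for every redundancy profile.** Theorem 4.1 proves matching bounds. The upper bound allows any depth, number of devices and noise schedule, and assumes redundancy only on average along the uncompressed run.
- **No better compressor can reach the optimum.** Theorem 4.3 determines the cost of the best codec. For diffusive activations, its cost per coordinate is the square of the optimum even at constant accuracy.
- **A polynomial gap also holds without sampling noise.** Theorem 4.4 gives matching bounds for deterministic flows.

Appendix A states the limitations, and Appendix B credits the techniques we build on.

## 2 Preliminaries on Parallel Sampling

**Forward passes.** There are $P$ devices with a broadcast channel and shared random coins. Each holds a shard of the state $x$. Each also has a private input, such as its part of the conditioning, which we suppress in the notation.

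A forward pass has $D$ exchange points. At each point, one device computes a block of activations from its shard and the earlier blocks, and broadcasts it. The blocks have $m\ge P$ coordinates in total.

For $z\in\mathbb R^m$, let $F_k(x,z)$ list the blocks computed at step $k$ when every received block is read from $z$. The true activation vector $a_k(x)$ is the unique fixed point of $F_k(x,\cdot)$. The **residual** is

$$r_k(x,z)=F_k(x,z)-z .$$

If all devices hold $z$, each can compute its part of $r_k$ without communicating. If $z$ comes from a pass over lossy links, then $-r_k$ lists the errors that the links added.

**Samplers.** From a given $x_1$, the uncompressed sampler runs

$$y_k=G_k(x_k,a_k(x_k))+\xi_k,\qquad x_{k+1}=\Psi_k(x_k,y_k),\qquad k=1,\dots,N,$$

with independent standard Gaussian vectors $\xi_k$. A device computes its part of $G_k(x,z)$ from its shard and $z$, and its part of $\Psi_k$ from its shard and its part of $y_k$. All maps are measurable. For example, the Euler–Maruyama step $x+hf+\sigma\sqrt h\,\xi$ has $G_k=\sqrt h f/\sigma$.

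**Protocols.** A protocol is any randomized interactive procedure after which each device outputs a shard. It is **$\varepsilon$-accurate** if the joint output is within total variation (TV) distance $\varepsilon$ of $x_{N+1}$. Its cost is the expected number of bits broadcast.

A **codec** is a protocol whose messages are computed only from values of the maps $F_k$, earlier messages and coins. It decodes $z_k$ from the messages and coins, and runs the unchanged update with $z_k$ in place of $a_k$ and with fresh noise.

**Assumption 1 (Sensitivity).** For all $x,z$,
$$\|G_k(x,z)-G_k(x,a_k(x))\|\le L_k\|r_k(x,z)\|,$$
where $L_k>0$. Put $L^2=\sum_kL_k^2$. For Euler–Maruyama this is a Riemann sum, so it stays bounded as the steps are refined.

**Assumption 2 (Conditioning).** For some $\kappa,A\ge1$, the entries of $F_k$ lie in $[-A,A]$, and for all $x,z$,
$$A^{-1}\|z-a_k(x)\|\le\|r_k(x,z)\|\le\kappa\|z-a_k(x)\|.$$

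If $F_k$ is $\lambda_0$-Lipschitz in $z$, both inequalities hold with $\kappa=1+\lambda_0$ and $A\ge\sum_{i<D}\lambda_0^i$. Only $\log A$ enters our bounds.

**Assumption 3 (Redundancy).** Write $a_k=a_k(x_k)$. Let $\mathcal J(\alpha)$ be the largest $n$ for which there are steps $s_1<t_1\le s_2<\dots\le s_n<t_n$ with $\|a_{t_i}-a_{s_i}\|\ge\alpha$ for all $i$. Along the uncompressed run,
$$\mathbb E\,\mathcal J(\alpha)\le R(\alpha)\qquad(\alpha>0),$$
where the **profile** $R:(0,\infty)\to[0,N]$ is nonincreasing.

Table 1 uses two profiles. Activations with expected path length at most $S$ have profile $\min\{N,S/\alpha\}$. The diffusive profile $\min\{N,V/\alpha^2\}$ covers every martingale with $4\mathbb E\|a_N-a_1\|^2\le V$. To see this, stop the martingale whenever it has moved by $\alpha/2$ and use orthogonality of the increments.

## 3 Method

### 3.1 Tracking Activations via Residual Norms

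A **tracker at scale $\alpha$** maintains a shared cache $z$ over an interval of steps. A **refresh** is a full pass whose messages are rounded so that $\|r_k(x_k,z)\|\le\gamma$, where $\gamma\le\alpha/(4A)$. It costs $O(m\log(2+Am/\gamma))$ bits.

The tracker refreshes at its first step. At each later step, the devices evaluate the residual at the cache and run a test costing at most $2P$ bits (Appendix C). The test fires if $\|r_k\|\ge2\kappa\alpha$ and does not fire if $\|r_k\|<\sqrt2\kappa\alpha$. The tracker refreshes when it fires. Let $z_k$ be the resulting cache.

**Proposition 3.1 (Tracking).** *Along any sequence of states, $z_k$ depends only on the states up to $x_k$, and $\|r_k(x_k,z_k)\|\le2\kappa\alpha$. The true activations at consecutive refreshes are at least $\alpha$ apart.*

*Proof.* The first two claims hold by construction. If a cache $z$ made at step $s$ fires at step $k$, Assumption 2 gives $\|z-a_k\|\ge\sqrt2\alpha$ and $\|z-a_s\|\le\alpha/4$. ∎

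**Limitation.** Used alone, a tracker needs scale about $\varepsilon/L$, and so about $R(\varepsilon/L)$ refreshes.

### 3.2 Correcting a Coarse Draft with Audits

Split the run into $n\approx R(\alpha)$ windows. Within one window, halving the tracker's scale $\alpha$ changes the log-likelihood by about $L\alpha/\sqrt n$. A rejection test for so small a change needs to be evaluated only with probability about $L\alpha/\sqrt n$. This suggests a cost of $L\alpha\sqrt n$ refreshes per scale.

Fix $K\ge1$ and $\varepsilon\le1$, and set

$$\Lambda=\log_2\frac{4\kappa K}{\varepsilon},\qquad M=\lceil48\kappa K\Lambda^{3/2}\rceil,\qquad n_j=4^jM,$$

$$\alpha_j=\max\Big\{\frac{K}{L\sqrt{n_j}},\frac{\varepsilon}{2\kappa L}\Big\},\qquad B_j=\frac{24\kappa K\sqrt\Lambda}{n_j}.$$

Let $J\ge0$ be the first index with $\alpha_J=\varepsilon/(2\kappa L)$, and take $\gamma=\alpha_J/(4A\sqrt{n_J})$.

The **windows of level $j$** are the nonempty sets

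$$\Big\{k:\ \frac{i-1}{n_j}<\frac{L_1^2+\dots+L_k^2}{L^2}\le\frac i{n_j}\Big\},\qquad 1\le i\le n_j .$$

They are nested across levels. Windows of level $0$ are called **blocks**.

Given a trajectory, let $z^j_k$ be the cache of a tracker at scale $\alpha_j$ that restarts in each level-$j$ window. Put $\theta^j_k=G_k(x_k,z_k^j)$. For a window $I$ of level $j<J$, define

$$T_I=\tfrac12\sum_{k\in I}\big(\|y_k-\theta^j_k\|^2-\|y_k-\theta_k^{j+1}\|^2\big).$$

The devices can evaluate $T_I$ by replaying two trackers on their stored states in $I$. Appendix C turns their local shares into a common number $\widehat T_I\in[-B_j,B_j]$, determined by the trajectory, such that

$$|T_I|\le B_j\quad\Longrightarrow\quad|\widehat T_I-T_I|\le\frac{\varepsilon B_j}{2M}.\tag{1}$$

**Algorithm 1 (Residual Auditing).** Process the blocks in order.

1. **Draft** the block using $y_k=\theta_k^0+\xi_k$.
2. For each level $j<J$ and each level-$j$ window $I$ in the block, draw an independent shared uniform $U_I\in[0,1]$.
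3. If $U_I\le e^{-2B_j}$, the window passes with no communication. Otherwise **audit** it: compute $\widehat T_I$, and pass it if $U_I\le e^{\widehat T_I-B_j}$.
4. Accept the draft if every window passes. Otherwise repeat the block with fresh randomness.

If the total number of refreshes reaches $M/\varepsilon$, stop with an arbitrary output.

## 4 Results

Throughout, $c$ and $C$ are positive absolute constants and $0<\varepsilon\le1/256$. The lower bounds assume $m\ge C\log(2N)$ and $A\ge1+\sqrt N/L$. They hold with two devices, one exchange point, $\kappa=1$ and a publicly known network.

### 4.1 Main Results

Define

$$K_\delta=\sup_{\alpha\ge\delta/L}\min\big\{R(\alpha),\,L\alpha\sqrt{R(\alpha)}\big\}.$$

**Theorem 4.1 (Optimal Communication).** *Let $R$ be any profile.*

*(a) Put $K=1+K_{\varepsilon/(200\kappa)}$ and $\Gamma=mA\kappa K(1+L)/\varepsilon$. Under Assumptions 1–3, Algorithm 1 with parameters $K$ and $\varepsilon/100$ is $\varepsilon$-accurate, even for the whole trajectory. It uses $O(N)$ local forward passes in expectation, and its cost is*

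$$O\big(\kappa\,mK\log^{5/2}\Gamma+PN\big).$$

*(b) If $K_{256\varepsilon}\ge2$, every protocol that is $\varepsilon$-accurate on all instances satisfying Assumptions 1–3 costs at least $c\,mK_{256\varepsilon}$ on one of them.*

The proofs are in Appendices D and E. For the two profiles of Section 2 and any $\delta\le1$, balancing the two terms gives

$$K_\delta=\min\{N,(LS)^{2/3}\}\quad\text{and}\quad K_\delta=\min\{N,L\sqrt V\},$$

provided $LS\ge1$ and $L\sqrt V\ge1$, respectively.

Luo et al. [1] measure redundancy by the mean-square residual between adjacent steps. For that measure we obtain the following.

**Corollary 4.2 (Bounded Residual Variance).** *Let $L_k=\ell$ for all $k$. Replace Assumption 3 by $\mathbb E\|a_k-a_{k-1}\|^2\le\sigma_\Delta^2$, where $CN^{-3/2}\le\ell\sigma_\Delta\le1$. Up to the overheads in Theorem 4.1(a), the optimal number of bits per coordinate per step is $(\ell\sigma_\Delta)^{2/3}$.*

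### 4.2 Ablations

**Removing the audits.** Without rejection, a single tracker is already nearly optimal.

**Theorem 4.3 (Optimal Codecs).** *Every codec that is $\varepsilon$-accurate under Assumptions 1–3 costs at least $c\,m\lfloor R(48\varepsilon/L)\rfloor$ on some instance. There is an $\varepsilon$-accurate codec of cost*

$$O\big(m\,[1+R(\varepsilon/(4\kappa L))]\log\Gamma+PN\big).$$

The lower bound covers quantization, sparsification, low-rank approximation, prediction and error feedback, whether biased or unbiased.

**Removing the noise.** Consider $x_{k+1}=x_k+h_kG_k(x_k,a_k(x_k))$, where $h_k>0$ and $\sum_kh_k=1$. Keep Assumptions 2 and 3, and use Assumption 1 with $L$ in place of $L_k$. Assume also that $x\mapsto G_k(x,a_k(x))$ is $\lambda$-Lipschitz and that $x\mapsto a_k(x)$ is $(\lambda/L)$-Lipschitz. The goal is to output $x_{N+1}$ within distance $\eta$ with probability at least $0.9$.

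**Theorem 4.4 (Deterministic Samplers).** *Let $K'=\sup_{\alpha>0}\min\{R(\alpha),(L\alpha/\eta)^2\}$. The goal can be met at cost*

$$O_{\kappa,\lambda}\big(m(1+K')\log(2mA(1+L/\eta))+PN\big).$$

*Suppose that $K'\ge C$ and $A\ge1+\eta\sqrt N/L$. Then every protocol meeting the goal costs at least $c\,mK'$ on some instance, and every such codec costs at least $c\,m\lfloor R(32\eta/L)\rfloor$.*

## 5 Conclusion

The jump profile of the activations and the sensitivity of the sampler determine the worst-case communication of parallel diffusion. Accurate reconstruction of the activations can cost polynomially more than this optimum. To reach it, the communication layer must be allowed to reject or correct the sampler's updates.

## References

[1] J. Luo et al. Accelerating parallel diffusion model serving with residual compression. NeurIPS 2025. arXiv:2507.17511.

[2] M. Li et al. DistriFusion: Distributed parallel inference for high-resolution diffusion models. CVPR 2024.

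[3] J. Fang et al. PipeFusion: Patch-level pipeline parallelism for diffusion transformers inference. 2024.

[4] B. Ma, X. Ding, T. Bicer, P. Su, D. Li. CoCoDiff: Optimizing collective communications for distributed diffusion transformer inference under Ulysses sequence parallelism. arXiv:2604.14561.

[5] X. Xie, X. Xie, Z. Lin, K.-C. Toh. Echo: Error-compensated 4-bit tensor-parallel communication for LLM training and inference. arXiv:2610.14277.

[6] Finite-round theory of discrete diffusion: Dependency depth and space-time information bounds. arXiv:2612.09773.

[7] V. De Bortoli, A. Galashov, A. Gretton, A. Doucet. Accelerated diffusion models via speculative sampling. arXiv:2501.05370.

[8] N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869.

[9] A. Beskos, G. Roberts. Exact simulation of diffusions. Ann. Appl. Probab., 2005.

[10] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

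[11] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[12] R. Cornish et al. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. ICML 2019.

[13] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[14] A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method. arXiv:2603.24594.

[15] K. Åström, B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. CDC 2002.

[16] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.

[17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. arXiv:1703.07666.

[18] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.

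## A Limitations

The results are asymptotic, and we report no experiments. With the stated constants, Algorithm 1 would not save traffic in a 28-step run.

The lower bounds are worst-case over networks, so a particular transformer may be easier. The two sides of Theorem 4.1 differ by $\kappa$, logarithms, the $PN$ control bits and a factor $O(\kappa)$ in the accuracy cutoff. We do not know whether the dependence on $\kappa$ is necessary.

## B Discussion

**Communication theory.** Echo [5] analyzes error feedback across the layers of a tensor-parallel pass. The work [6] bounds the rounds of discrete diffusion using the capacity of a cut. Neither characterizes communication in terms of temporal redundancy.

**Rejection sampling.** Speculative diffusion samplers [7, 8] evaluate the target network at every drafted step, so a direct implementation would keep the full activation traffic. Rejection with a randomized likelihood goes back at least to [9]. The closest algorithms are the high-accuracy samplers [10, 11], from which we take the use of short blocks and clipped corrections. Those works count gradient queries and exploit gradient structure. Here the drift is arbitrary and may spike at a single unknown step. The residual tests find such a spike with almost no communication.

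**Borrowed tools.** Factorized acceptance with thinning appears in [12], and telescoping across accuracies in [13]. The random correction in Theorem 4.4 is a two-level case of the estimator in [14]. Event-triggered refreshing is classical [15]. Lemma E.1 adapts the blockwise-density method of [16–18] to expected cost.

## C Implementation Details

**Norm test.** Let $r^p$ be device $p$'s part of the residual. The devices announce $\lfloor P\|r^p\|^2/(2\kappa^2\alpha^2)\rfloor$ in unary, and the test fires as soon as the total reaches $P$. This takes at most $2P$ bits. Firing implies $\|r\|^2\ge2\kappa^2\alpha^2$. Otherwise the unrounded total is below $2P$, so $\|r\|<2\kappa\alpha$.

**Audit statistic.** Put $W=\lceil PM/\varepsilon\rceil$. Each device rounds its share of $T_I$ to the nearest multiple of $B_j/W$ and sends the integer multiplier modulo $4W$. The sum is read in $[-2W,2W)$, clipped to $[-W,W]$ and multiplied by $B_j/W$.

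If $|T_I|\le B_j$, the integer sum has magnitude at most $W+P/2<2W$. It is therefore recovered exactly, which gives (1). The cost is $O(P\log(2W))$ bits.

## D Analysis of the Upper Bounds

### D.1 Analysis Overview

We run Algorithm 1 with parameters $\varepsilon$ and $K\ge\max\{1,K_{\varepsilon/(2\kappa)}\}$, and prove that it is $100\varepsilon$-accurate. Rescaling $\varepsilon$ then gives Theorem 4.1(a). We ignore the cap on refreshes until the end of D.3.

For $j<J$ we have $\alpha_j=K/(L\sqrt{n_j})$ and $n_j<(2\kappa K/\varepsilon)^2=4^{\Lambda-1}$. Hence

$$J\le\Lambda,\qquad\sum_{j<J}n_j\le\frac{4^\Lambda}3,\qquad\sum_{j<J}4^jB_j\le\frac12.\tag{2}$$

For each $j\le J$, the choice of $K$ gives $R(\alpha_j)\le K$ or $R(\alpha_j)\le K^2/(L\alpha_j)^2$. In either case,

$$R(\alpha_j)\le n_j.\tag{3}$$

Let $\mathcal P$ be the law of the uncompressed trajectory. Let $\mathcal Q_j$ be the law obtained from $y_k=\theta_k^j+\xi_k$, and $\widehat{\mathcal Q}$ the law of the accepted trajectory. All trackers restart at block boundaries, so each law is a composition of block kernels. We use the same symbols for these kernels.

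### D.2 Accuracy

**Lemma D.1.** *Fix a block, its starting state and a window $I$ in it of level $j<J$. Under each of $\mathcal Q_0$ and $\mathcal Q_J$,*
$$\Pr(|T_I|>B_j)\le2e^{-4.5\Lambda}.$$

*Proof.* Put $\theta_k=G_k(x_k,a_k)$ and $s_j=3\kappa K/n_j$. Every tracker of level $i\ge j$ refreshes at the first step of $I$. The remaining steps of $I$ have $\sum L_k^2\le L^2/n_j$. By Assumption 1 and Proposition 3.1, every trajectory satisfies

$$\sum_{k\in I}\|\theta^i_k-\theta_k\|^2\le L^2\gamma^2+\frac{L^2}{n_j}(2\kappa\alpha_j)^2\le s_j^2\qquad(j\le i\le J).\tag{4}$$

Thus $\Delta_k=\theta_k^{j+1}-\theta_k^j$ has $\sum_{k\in I}\|\Delta_k\|^2\le4s_j^2$. Under $\mathcal Q_i$ with $i\in\{0,J\}$,

$$T_I=\sum_{k\in I}\langle\Delta_k,\xi_k\rangle+\sum_{k\in I}\Big\langle\Delta_k,\ \theta_k^i-\frac{\theta_k^j+\theta_k^{j+1}}2\Big\rangle.$$

Apply (4) to the whole block and use Cauchy–Schwarz. Since $s_0\le1/16$, the second sum has magnitude at most $4s_js_0\le s_j/4$.

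The vectors $\Delta_k$ are predictable. The Gaussian exponential supermartingale therefore shows that the first sum exceeds $6s_j\sqrt\Lambda$ in magnitude with probability at most $2e^{-4.5\Lambda}$. Finally, $B_j=8s_j\sqrt\Lambda$. ∎

**Lemma D.2.** $\mathrm{TV}(\widehat{\mathcal Q},\mathcal P)\le3\varepsilon/2$.

*Proof.* Fix a block and its starting state. Sums over $I$ run over its windows of all levels below $J$; let $\nu$ be their number. Telescoping across levels gives

$$g:=\frac{d\mathcal Q_J}{d\mathcal Q_0}=\exp\sum_IT_I.$$

A level-$j$ window passes with probability $e^{\widehat T_I-B_j}$. The accepted kernel thus has density $f/\mathbb E_{\mathcal Q_0}f$ with respect to $\mathcal Q_0$, where $f=\exp\sum_I\widehat T_I$. By (2), $f\le e^{1/2}$.

Let $E$ be the event that some $|T_I|$ exceeds its bound. Outside $E$, (1) and (2) give $|\ln f-\ln g|\le\varepsilon/(4M)$. Therefore

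$$\mathbb E_{\mathcal Q_0}|f-g|\le\frac\varepsilon{2M}+e^{1/2}\mathcal Q_0(E)+\mathcal Q_J(E)\le\frac\varepsilon{2M}+6\nu e^{-4.5\Lambda}.$$

Since $|\mathbb E f-1|\le\mathbb E|f-g|$, the same quantity bounds the TV distance between the two kernels. This holds for every starting state. Summing over at most $M$ blocks and using (2),

$$\mathrm{TV}(\widehat{\mathcal Q},\mathcal Q_J)\le\varepsilon/2+2\cdot4^\Lambda e^{-4.5\Lambda}\le\varepsilon/2+2\cdot2^{-\Lambda}\le\varepsilon.$$

The chain rule for relative entropy gives

$$\mathrm{KL}(\mathcal Q_J\|\mathcal P)=\tfrac12\mathbb E\sum_k\|\theta_k^J-\theta_k\|^2\le\tfrac12L^2(2\kappa\alpha_J)^2=\varepsilon^2/2.\tag{5}$$

Pinsker's inequality finishes the proof. ∎

This argument does not use Assumption 3. Redundancy is needed only to bound the cost.

### D.3 Cost

By (2), every draft is accepted with probability at least $e^{-1}$. Fix a block and its starting state, and let $p$ be the overall acceptance probability. Then $d\widehat{\mathcal Q}/d\mathcal Q_0\ge1/(ep)$. For any nonnegative function $\phi$ of a draft, Wald's identity gives

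$$\mathbb E\sum_{\text{attempts}}\phi=\frac{\mathbb E_{\mathcal Q_0}\phi}{p}\le e\,\mathbb E_{\widehat{\mathcal Q}}\phi.\tag{6}$$

Let $c_i$ be the expected number of refreshes in an attempt at block $i$, conditional on the draft and its starting state. Put $c_*=\sum_ic_i$, a function of a full trajectory.

By Proposition 3.1, the level-$j$ trackers refresh at most $n_j+\mathcal J(\alpha_j)$ times in total. A level-$j$ window is audited with probability at most $2B_j$. Using (2) and (3),

$$\mathbb E_{\mathcal P}c_*\le2M+\sum_{j<J}2B_j(2n_j+2n_{j+1})\le12M.$$

With $Y_0=M/\varepsilon$, Lemma D.2 gives

$$\mathbb E_{\widehat{\mathcal Q}}\min\{c_*,Y_0\}\le13.5M.\tag{7}$$

Let $Y$ count all refreshes, including those in rejected attempts. Along the accepted trajectory, let $i_*$ be the first block at which $c_1+\dots+c_i>Y_0$, or the last block if there is none. Then

$$\min\{Y,Y_0\}\le Y_0\mathbf 1_{\{c_*>Y_0\}}+\sum_{i\le i_*}\ \sum_{\text{attempts at }i}\min\{\text{refreshes in the attempt},\,Y_0\}.$$

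The event $\{i\le i_*\}$ is determined by the earlier blocks, and

$$\sum_{i\le i_*}\min\{c_i,Y_0\}\le2\min\{c_*,Y_0\}.$$

Jensen's inequality, (6) and (7) now yield

$$\mathbb E\min\{Y,Y_0\}\le(1+2e)\cdot13.5M\le95M.$$

The cap is therefore reached with probability at most $95\varepsilon$. With Lemma D.2, the capped algorithm is $100\varepsilon$-accurate.

Each refresh costs $O(m\log\Gamma)$ bits. Each audit contains a refresh, which absorbs the cost of sending $\widehat T_I$. An attempt runs at most $1+4\sum_{j<J}B_j\le3$ tracker steps per sampler step in expectation. There are thus at most $3eN$ expected tracker steps, each using $O(1)$ local passes and at most $2P$ control bits. Since $M=O(\kappa K\log^{3/2}\Gamma)$, Theorem 4.1(a) follows. ∎

### D.4 The Upper Bound for Codecs

Use one tracker at scale $\alpha=\varepsilon/(4\kappa L)$, with $\gamma=\alpha/(4A)$. As in (5), its trajectory is within TV distance $\varepsilon/4$ of $\mathcal P$.

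Stop refreshing when the count reaches $Y_0=4(1+R(\alpha))/\varepsilon$. The uncapped count $Y$ is at most $1+\mathcal J(\alpha)$, so

$$\mathbb E\min\{Y,Y_0\}\le1+R(\alpha)+\varepsilon Y_0/4=2(1+R(\alpha)).$$

The cap is reached with probability at most $\varepsilon/2$. This proves the upper bound in Theorem 4.3. ∎

### D.5 The Upper Bound for Deterministic Samplers

Put $K=1+K'$ and $\alpha=\eta\sqrt K/L$. Since $(L\alpha/\eta)^2>K'$, we have $R(\alpha)\le K'$. Set

$$\alpha'=(1+2\lambda)\alpha,\qquad\gamma=\frac{e^{-\lambda}\eta}{4AL},\qquad Q=\big(60\kappa(1+2\lambda)e^\lambda\big)^2K.$$

Run a tracker at scale $\alpha'$ along the computed states $\hat x_k$. Let $z_k'$ be the cache that a refresh at step $k$ would produce. Draw independent Bernoulli variables $\chi_k$ with means $q_k=\min\{1,Qh_k\}$, and use the drift

$$G_k(\hat x_k,z_k)+\frac{\chi_k}{q_k}\big(G_k(\hat x_k,z'_k)-G_k(\hat x_k,z_k)\big).$$

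The extra refresh is performed only when $\chi_k=1$, and it does not alter the tracker.

The conditional bias of this drift is at most $L\gamma\le e^{-\lambda}\eta/2$. Its centered parts, weighted by $h_k$, form a martingale with second moment at most

$$(3\kappa L\alpha')^2\sum_kh_k^2(1/q_k-1)\le(3\kappa L\alpha')^2/Q.$$

By Doob's inequality, the martingale stays below $30\kappa L\alpha'/\sqrt Q=e^{-\lambda}\eta/2$ with probability at least $0.99$. On that event, Grönwall's inequality gives $\max_k\|\hat x_k-x_k\|\le\eta$.

Consequently $\|a_k(\hat x_k)-a_k(x_k)\|\le\lambda\alpha$. Consecutive tracker refreshes then witness a jump of at least $\alpha$ in the uncompressed activations, so there are at most $K$ tracker refreshes. With probability at least $0.95$ there are at most $20Q$ extra refreshes. Aborting beyond $K+20Q$ refreshes proves the upper bound in Theorem 4.4. ∎

## E Analysis of the Lower Bounds

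### E.1 Definitions

Call the devices Alice and Bob, and put $b=\lfloor m/8\rfloor$. Logarithms in this appendix are in base two.

A Hamming ball of radius $m/4$ has measure at most $e^{-m/8}$. Greedy packing therefore gives points $c_s\in\{0,\alpha/\sqrt m\}^m$, indexed by $s\in\{0,1\}^b$, with pairwise distances in $[\alpha/2,\alpha]$.

For $n\le N$, give Alice $u=(u_1,\dots,u_n)$ and Bob $v=(v_1,\dots,v_n)$, where $u_i,v_i\in\{0,1\}^b$. Put $w_i=(-1)^{\langle u_i,v_i\rangle}$ and

$$\varphi_i(z)=\sum_s(-1)^{\langle s,v_i\rangle}\big(\alpha/4-\|z-c_s\|\big)_+ .$$

The supports of the bumps have disjoint interiors. Hence $\varphi_i$ is $1$-Lipschitz, and $\varphi_i(c_{u_i})=\alpha w_i/4$.

**The basic instance.** Split the steps into $n$ consecutive groups, with positive step sizes $h_k$ summing to $1/n$ in each. In group $i$, Alice's activation is $c_{u_i}$ and Bob's map is $G_k(z)=L\sqrt{h_k}\,\varphi_i(z)$. Bob starts at $0\in\mathbb R^n$ and adds $\sqrt{nh_k}\,y_k$ to coordinate $i$. His final state has law

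$$\mathcal N(\rho w,I_n),\qquad\rho=\frac{L\alpha}{4\sqrt n}.\tag{8}$$

Assumption 1 holds with $L_k=L\sqrt{h_k}$. Assumption 2 holds with $\kappa=1$ whenever $\alpha/\sqrt m\le A$, which is true for every choice below. The activation changes fewer than $n$ times and has diameter at most $\alpha$. Since $R$ is nonincreasing, Assumption 3 holds whenever $n\le R(\alpha)$.

Let $u,v$ be independent and uniform. Write $\mathsf C$ for a protocol's average cost and $\tau=n2^{-b/4}$. For a large enough constant in $m\ge C\log(2N)$, we have $b\ge16$ and $n\tau$ is smaller than any required absolute constant.

### E.2 Communication Reveals Few Signs

**Lemma E.1.** *There is a random variable $Z$ that determines Bob's output, a set $H\subseteq[n]$ and the signs $w_H$, with the following properties.*

1. *$\mathbb E|H|\le8\mathsf C/b$.*
2. *If $\tilde w$ replaces the signs outside $H$ by fresh uniform signs, then $\mathrm{TV}((Z,w),(Z,\tilde w))\le\tau$.*

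*Proof.* Condition on all coins, public and private. Given the transcript, $(u,v)$ is uniform on a rectangle $\mathcal U\times\mathcal V$. We extend the transcript while maintaining a set $H$, initially empty, on which both inputs are fixed. Define

$$\Xi=2b(n-|H|)-\log|\mathcal U|-\log|\mathcal V|\ge0.$$

Initially, $\mathbb E\Xi$ is the entropy of the transcript given the coins. Transcripts are prefix-free, so this is at most $\mathsf C$.

Suppose that, for some nonempty $I$ disjoint from $H$, a value of $u_I$ has conditional probability $p>2^{-3b|I|/4}$. Alice announces whether $u_I$ has that value. If it does, Bob announces $v_I$ and we add $I$ to $H$. The symmetric step is also allowed.

The binary entropy of $p$ is at most $p\log(e/p)$. So the expected change of $\Xi$ in one step is at most

$$p\log(e/p)+p\,b|I|-2p\,b|I|\le-(b/4-2)\,p|I|\le-(b/8)\,p|I|.$$

The expected change of $|H|$ is $p|I|$, so $\Xi+b|H|/8$ is a supermartingale. Each step shrinks the rectangle or enlarges $H$, so the process ends after a bounded number of steps. This proves the first property.

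Let $Z$ consist of the coins, the extended transcript and $v$. In a final rectangle, fix a nonempty $I$ disjoint from $H$. The laws $\pi$ of $u_I$ and $\pi'$ of $v_I$ have all point masses at most $2^{-3b|I|/4}$. The Hadamard matrix on $b|I|$ bits has operator norm $2^{b|I|/2}$, so

$$\mathbb E_v\Big|\mathbb E\Big[\prod_{i\in I}w_i\,\Big|\,Z\Big]\Big|\le\|\pi'\|_2\,2^{b|I|/2}\,\|\pi\|_2\le2^{-b|I|/4}.$$

Summing these Fourier coefficients bounds the TV distance by $\frac12\big((1+2^{-b/4})^n-1\big)\le\tau$. ∎

### E.3 The Lower Bound for Stochastic Samplers

**Lemma E.2.** *Let $\rho\le1$, $\rho n\ge1/6$ and $\varepsilon\le\min\{1,\rho\sqrt n\}/64$. If Bob's output is within TV distance $\varepsilon$ of $\mathcal N(\rho w,I_n)$ for every input, then $\mathsf C\ge b\rho n/128$.*

*Proof.* Let $\sigma\in\{\pm1\}^n$ be the sign vector of the output. With $\Phi$ the normal distribution function, put

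$$\mu=2\Phi(\rho)-1\ge\rho/2,\qquad t=\frac1{2\max\{\sqrt n,\mu n\}},\qquad g=\mu nt.$$

Then $\frac14\min\{1,\rho\sqrt n\}\le g\le\frac12$. Hence $\varepsilon\le g/16$. Also $g\ge1/(24\sqrt n)$, so $\tau\le g/16$.

Under the exact output law, the signs $\sigma_iw_i$ are independent with mean $\mu$. Therefore

$$\mathbb E\sin(t\langle\sigma,w\rangle)=\operatorname{Im}(\cos t+\mathrm i\mu\sin t)^n.$$

This power has modulus at least $1-nt^2/2\ge7/8$. Its argument $n\arctan(\mu\tan t)$ lies in $[g,1.1g]$, because $t\le1/2$. The expectation is thus at least $g/2$. Under the protocol it is at least $g/2-2\varepsilon$.

Now replace $w$ by $\tilde w$, which changes the expectation by at most $2\tau$. Then replace the signs in $H$ by fresh uniform signs, which changes it by at most $2t\,\mathbb E|H|$. The resulting vector is uniform and independent of $\sigma$, so the expectation has become zero. Consequently

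$$2t\,\mathbb E|H|\ge g/2-2\varepsilon-2\tau\ge g/4.$$

Hence $\mathbb E|H|\ge\mu n/8\ge\rho n/16$, and Lemma E.1 gives the claim. ∎

*Proof of Theorem 4.1(b).* Write $K=K_{256\varepsilon}$. Choose $\alpha\ge256\varepsilon/L$ with

$$\min\{R(\alpha),L\alpha\sqrt{R(\alpha)}\}\ge K/2\ge1,$$

and put $n=\lfloor R(\alpha)\rfloor\ge R(\alpha)/2$. Replace $\alpha$ by $\min\{\alpha,4\sqrt n/L\}$, which preserves $n\le R(\alpha)$. In (8) we then have $\rho\le1$, $\rho\sqrt n\ge64\varepsilon$ and $\rho n\ge K/12$. Lemma E.2 gives average cost at least $cmK$, so some input costs that much. ∎

*Proof of Corollary 4.2.* The expected path length is at most $N\sigma_\Delta$, and $L=\ell\sqrt N$. Theorem 4.1(a) therefore applies with $K\le1+N(\ell\sigma_\Delta)^{2/3}$.

For the lower bound, put

$$t=\lceil(\ell\sigma_\Delta)^{-2/3}\rceil,\qquad n=\lfloor N/(2t)\rfloor,\qquad\alpha=1/(\ell\sqrt t)\le t\sigma_\Delta.$$

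Use $n$ groups of $2t$ steps and leave the remaining steps idle. In the first half of group $i$, the activation moves linearly to $c_{u_i}$ and $G_k=0$. Each increment is at most $\sigma_\Delta$. In the second half, the activation stays fixed, $G_k=\ell\varphi_i$, and Bob adds $y_k/\sqrt t$ to coordinate $i$. His output has law $\mathcal N(w/4,I_n)$. Lemma E.2 gives cost $\Omega(mn)=\Omega(mN(\ell\sigma_\Delta)^{2/3})$. ∎

### E.4 The Lower Bound for Deterministic Samplers

Put $\bar w=n^{-1/2}\sum_iw_i$. Lemma E.1 for the empty protocol shows that $w$ is within TV distance $\tau$ of uniform.

**Lemma E.3.** *If Bob outputs a sign $\sigma$, then*
$$\mathbb E[\sigma\bar w]\le\sqrt{8\mathsf C/(bn)+2n\tau}+2\sqrt n\,\tau.$$

*Proof.* Split $n^{-1/2}\sum_i\tilde w_i=X+X'$ into its parts on and off $H$. This sum has second moment at most $1+2n\tau$. Given $Z$, the variable $X$ is fixed, while $X'$ is centered with variance $1-|H|/n$. Thus

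$$\mathbb EX^2\le\mathbb E|H|/n+2n\tau,\qquad\mathbb E[\sigma X']=0.$$

Apply Cauchy–Schwarz to $\mathbb E[\sigma X]$. Returning from $\tilde w$ to $w$ costs at most $2\sqrt n\,\tau$. ∎

Choose $\alpha$ attaining at least half of $K'$, and put

$$n=\big\lfloor\min\{R(\alpha),(L\alpha/(400\eta))^2\}\big\rfloor\ge cK'.$$

Lower $\alpha$ to $400\eta\sqrt n/L$. Keep Alice's activations from the basic instance, and give Bob a scalar state with drift $L\varphi_i$ in group $i$. The final state is $100\eta\bar w$.

An output within $\eta$ of this value has the correct sign whenever $|\bar w|>0.01$. For uniform signs, the second and fourth moments give $\mathbb E|\bar w|\ge1/\sqrt3$, and the actual law loses at most $\sqrt n\,\tau$. So the sign $\sigma$ of the output satisfies

$$\mathbb E[\sigma\bar w]\ge0.8\,\mathbb E|\bar w|-0.02\ge0.4.$$

Lemma E.3 gives $\mathsf C\ge cbn$. This proves the bound for general protocols in Theorem 4.4. ∎

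### E.5 The Lower Bounds for Codecs

Take $n=\lfloor R(\alpha)\rfloor\ge1$ and keep Alice's activations from the basic instance. Give Bob a copy of $u$ and a scalar state, whose drift in group $i$ is

$$L\min\{\|z-c_{u_i}\|,\alpha/4\}.$$

The decoder of a codec does not see Bob's input. The true drift is zero, and the reconstruction shifts the final state by

$$\Delta=L\sum_kh_k\min\{\|z_k-a_k\|,\alpha/4\}\in[0,L\alpha/4].$$

We first show that $\mathbb E\Delta\le L\alpha/16$ for both samplers.

- **Stochastic sampler.** Take $\alpha=48\varepsilon/L$ and Euler–Maruyama steps with unit noise. The true output is $\mathcal N(0,1)$. The activations do not depend on the noise, so neither does $\Delta$. Since $\Delta\le1$, accuracy gives $\varepsilon\ge\mathbb E\Phi(\Delta)-\frac12\ge\mathbb E\Delta/3$.
- **Deterministic sampler.** Take $\alpha=32\eta/L$. Accuracy gives $\mathbb E\Delta\le\eta+0.1\cdot8\eta\le2\eta$.

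It follows that

$$\sum_kh_k\Pr(\|z_k-a_k\|\ge\alpha/4)\le1/4.$$

In each group $i$, choose a step minimizing this probability, and call the minimum $e_i$. Then $\sum_ie_i\le n/4$. Decoding $z_k$ at that step to the nearest codeword recovers $u_i$ with error probability at most $e_i$. By independence of the $u_i$ and Fano's inequality,

$$\mathsf C\ge I(u;\text{transcript}\mid\text{coins})\ge\sum_i\big((1-e_i)b-1\big)\ge n(3b/4-1).$$

This proves the codec lower bounds in Theorems 4.3 and 4.4. ∎
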